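# Quantum Speedups for Finding Stationary Points in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, quantum queries to stochastic gradients do not help to find a point whose gradient is small in the Euclidean norm. We show that this conclusion depends on the norm. We keep the function class and the oracle unchanged, and ask for a point with $\|\nabla f(\mathbf x)\|_q\le\epsilon$, where $2\le q\le\infty$. Up to logarithmic factors, the classical query complexity does not depend on $q$: it is $\epsilon^{-4}$ under bounded variance and $\epsilon^{-3}$ under mean-squared smoothness. We prove that the quantum query complexities are $\tilde\Theta(\epsilon^{-\max\{3,\,2q/(q-1)\}})$ and $\tilde\Theta(\epsilon^{-2-1/(q-1)})$, respectively, with no dependence on the dimension. Hence every $q>2$ admits a polynomial quantum speedup. Under bounded variance the speedup reaches its full size at $q=3$. Under mean-squared smoothness with $q=\infty$, noise costs only logarithmic factors. More generally, we determine both complexities for every quadratic symmetric norm. Technically, we use a descent method that selects the precision of each gradient estimate by the decrease it certifies, and a hard instance that alternates wide and narrow hidden directions.

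## 1 Introduction

Finding an approximate stationary point from stochastic gradients is a basic task in nonconvex optimization, and its classical complexity is well understood. Stochastic gradient descent needs $O(\epsilon^{-4})$ queries (Ghadimi & Lan, 2013). Variance reduction needs $O(\epsilon^{-3})$ if the stochastic gradient is mean-squared smooth (Fang et al., 2018). Building on the zero-chains of Carmon et al. (2020), Arjevani et al. (2023) proved that both rates are optimal.

Zhang & Li (2023) obtained quantum lower bounds with the same exponents. Later quantum algorithms therefore pay for better exponents with a polynomial dependence on the dimension $d$. Using the mean estimator of Cornelissen et al. (2022), Sidford & Zhang (2023) achieved $\tilde O(\sqrt d\,\epsilon^{-3})$ and $\tilde O(\sqrt d\,\epsilon^{-5/2})$ queries in the two settings. Luo et al. (2026) extended the first bound to heavy-tailed noise, again with a factor $\sqrt d$.

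Our starting point is a contrast between two instances in Zhang & Li (2023, Sections 3.2 and 3.3). The classical hard instance puts all its noise on one direction, and Grover search solves it in $\tilde O(\epsilon^{-3})$ queries. To prevent this, they spread each hidden direction over about $\epsilon^{-2}$ orthonormal vectors. Along each of those vectors, the hidden part of the gradient is then only about $\epsilon^2$.

Such a gradient is large only because the Euclidean norm adds up many tiny contributions. Other tests of stationarity ignore it; for instance, L-BFGS-B tests the maximum norm (Zhu et al., 1997). This suggests a question that, to our knowledge, has not been studied: *for which norms on the gradient is there no dimension-free quantum speedup?*

**Contributions.** Throughout, $\|\cdot\|$ is the Euclidean norm. We consider functions $f\colon\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(\mathbf 0)-\inf f\le\Delta$. The stochastic gradient satisfies
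$$\mathbb E_\xi\,\mathbf g(\mathbf x,\xi)=\nabla f(\mathbf x),\qquad \mathbb E_\xi\|\mathbf g(\mathbf x,\xi)-\nabla f(\mathbf x)\|^2\le\sigma^2,\tag{1}$$
and is accessed through the oracle of Zhang & Li (2023),
$$O_{\mathbf g}|\mathbf x\rangle|\xi\rangle|\mathbf w\rangle=|\mathbf x\rangle|\xi\rangle|\mathbf w+\mathbf g(\mathbf x,\xi)\rangle.\tag{2}$$
All assumptions remain Euclidean. Only the test applied to the output changes.

**Theorem 1.1** (Informal version of Theorems 2.5 and 3.6). *Let $2\le q\le\infty$ and let $\epsilon$ be sufficiently small. In the worst case over all dimensions, the quantum query complexity of finding $\mathbf x$ with $\|\nabla f(\mathbf x)\|_q\le\epsilon$ is*
$$\tilde\Theta\Big(\frac{\Delta L}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\max\{1,\,2/(q-1)\}}\Big).$$
*The classical query complexity is $\tilde\Theta(\Delta L\sigma^2/\epsilon^4)$ for every such $q$.*

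The second setting adds the usual condition for variance reduction.

**Assumption 1.2** (Mean-squared smoothness). For all $\mathbf x,\mathbf y$, we have $\mathbb E_\xi\|\mathbf g(\mathbf x,\xi)-\mathbf g(\mathbf y,\xi)\|^2\le L^2\|\mathbf x-\mathbf y\|^2$.

**Theorem 1.3** (Informal version of Theorems 2.6 and 3.6). *Under Assumption 1.2, the quantum query complexity of the same task is*
$$\tilde\Theta\Big(\frac{\Delta L}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{1/(q-1)}\Big),$$
*and the classical query complexity is $\tilde\Theta(\Delta L\sigma/\epsilon^3)$.*

In our bounds, tildes hide powers of $\log(2\Delta L/\epsilon^2)$ and never a function of $d$. The exponents of $1/\epsilon$ are as follows.

| | Classical, all $q$ | Quantum, $q=2$ | Quantum, $2<q<3$ | Quantum, $3\le q<\infty$ | Quantum, $q=\infty$ |
|---|---|---|---|---|---|
| Bounded variance | $4$ | $4$ | $2+\frac2{q-1}$ | $3$ | $3$ |
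| Mean-squared smooth | $3$ | $3$ | $2+\frac1{q-1}$ | $2+\frac1{q-1}$ | $2$ |

Thus **the Euclidean norm is the only $\ell_q$ norm with $q\ge2$ that admits no dimension-free polynomial quantum speedup.**

The case $q=3$ also strengthens the known Euclidean algorithm. Since $\|\mathbf z\|\le d^{1/6}\|\mathbf z\|_3$, running our algorithm at accuracy $\epsilon d^{-1/6}$ recovers the bound $\tilde O(\sqrt d\,\Delta L\sigma/\epsilon^3)$ of Sidford & Zhang (2023). Their factor $\sqrt d$ can therefore be viewed as the cost of converting a dimension-free $\ell_3$ guarantee into an $\ell_2$ guarantee.

**Techniques.** The proofs have three components.

**First**, we remove the dimension from quantum mean estimation. With about $n$ queries, Cornelissen et al. (2022) estimate every coordinate of a mean within $\sigma/n$, up to powers of $\log d$. We hash the relevant coordinates into $\mathrm{poly}(n)$ buckets, apply their estimator, and then recover the names of the large coordinates by a quantum coupon-collecting procedure.

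**Second**, we choose the precision adaptively. Estimating every gradient within $\epsilon$ in $\ell_q$ gives the exponent $2+q/(q-1)$. This suffices for $q=\infty$, but is suboptimal for all $2<q<\infty$. To see what is possible, consider a gradient with $k$ entries of size $\tau$. Learning it takes about $\sigma/\tau$ queries, and a step along it decreases $f$ by about $k\tau^2/L$. The decrease per query is $k\tau^3/(L\sigma)$, which is proportional to the cube of the $\ell_3$ norm. Our algorithm doubles the precision until the certified decrease pays for the queries spent. This is in the spirit of the adaptive sample sizes of Byrd et al. (2012), with a different acceptance rule. Under Assumption 1.2 we instead arrange gradient differences in a binary tree, as Arora et al. (2023) did for private optimization.

**Third**, we need a new hard instance. A random rotation in high dimension makes the gradient at the origin small in $\ell_q$, so we hide sign vectors in fixed blocks of coordinates instead. Each stage has a wide block that is expensive to learn. It is followed by a narrow block, along which the noise of the next stage can be switched on slowly while the $\ell_q$ norm of the gradient stays large.

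Several ingredients of the lower bound come from earlier work.

- Spreading a direction over many seeds is the idea of Zhang & Li (2023). Peng et al. (2026) hide sign vectors across samples to prove classical finite-sum bounds.
- Our smooth noise switch is adapted from Arjevani et al. (2023).
- Our hybrid argument follows Bennett et al. (1997), Garg et al. (2021), and Zhang & Li (2023).
- A single stage composes string recovery with search, as in Luo et al. (2026). We bound its success probability by a multiplicative adversary argument (Ambainis, 2010; Špalek, 2008), written with a purified input as in Zhandry (2019).

No earlier optimization lower bound is used in our proofs. For exact gradients, the classical rate $\epsilon^{-2}$ is already known to be independent of $q$, because it is optimal in a fixed dimension (Zhou et al., 2026).

**Open Questions.**

- What are the exact logarithmic factors? In particular, is a logarithm necessary at $q=3$?
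- What is the complexity for norms that are not symmetric in the coordinates, such as the spectral norm of a matrix-valued gradient?
- Where is the critical value of $q$ when $f$ also has a Lipschitz Hessian?

## 2 Quantum Algorithms with Access to Stochastic Gradients

### 2.1 Function Classes, Norms, and Complexity Measures

Let $\mathcal F_1(\Delta,L)$ consist of the $C^\infty$ functions, in all dimensions, that have $L$-Lipschitz gradient and satisfy $f(\mathbf 0)-\inf f\le\Delta$. We measure stationarity in the following standard family of norms (Bhatia, 1997, Section IV.1).

**Definition 2.1.** A *quadratic symmetric norm* is a norm of the form $\|\mathbf z\|_\star=\nu(z_1^2,z_2^2,\dots)^{1/2}$. Here $\nu$ is a norm on finitely supported sequences, invariant under permutations and sign changes, with $\nu(\mathbf e_1)=1$. For integers $k\ge1$ and reals $s\ge1$, put
$$\varphi(k)=\|\mathbf e_1+\dots+\mathbf e_k\|_\star,\qquad \gamma(k)=\frac{\varphi(k)}{\sqrt k},$$
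$$\Phi(k)=\max_{j\le k}\frac{\varphi(j)^3}{j},\qquad K(s)=\max\{k:k\le s\varphi(k)\}.$$

Examples include the $\ell_q$ norms with $q\ge2$, and the Euclidean norm of the $k$ largest entries. Lemma A.1 collects the properties we use. We write
$$A=\Delta L/\epsilon^2,\qquad S=\sigma/\epsilon,\qquad K=K(S).$$
For $\ell_q$ we have $\varphi(k)=k^{1/q}$ and $K=\lfloor S^{q/(q-1)}\rfloor$, so
$$S\Phi(K)\asymp S^{\max\{1,\,2/(q-1)\}},\qquad \varphi(K)\asymp S^{1/(q-1)}.\tag{3}$$
All implied constants, and all constants named $c$ or $C$, are absolute. In particular, they do not depend on the norm.

An algorithm knows $d,\Delta,L,\sigma,\epsilon$, the norm, and the distribution of $\xi$. Only calls to (2) are counted. As in Zhang & Li (2023), registers hold real vectors exactly. Conjugating (2) by negation of the last register gives its inverse. A classical algorithm is randomized, and may also choose both $\mathbf x$ and $\xi$.

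**Definition 2.2.** Let $\mathcal Q^{\rm bv}$ be the least number of quantum queries that suffices to output $\mathbf x$ with $\|\nabla f(\mathbf x)\|_\star\le\epsilon$ with probability at least $2/3$, for all $f\in\mathcal F_1(\Delta,L)$ and all $\mathbf g$ satisfying (1). Define $\mathcal Q^{\rm mss}$ by also imposing Assumption 1.2. Let $\mathcal R^{\rm bv}$ and $\mathcal R^{\rm mss}$ be the classical counterparts.

Since $\|\cdot\|_\star\le\|\cdot\|$, the algorithms of Ghadimi & Lan (2013) and Fang et al. (2018) give, for $1\le S\le A$,
$$\mathcal R^{\rm bv}=O(AS^2),\qquad \mathcal R^{\rm mss}=O(AS).\tag{4}$$

### 2.2 Dimension-Free Quantum Mean Estimation

For an integer $n\ge1$, define the symmetric convex body
$$\mathcal B_n=\{\mathbf z:\ \|\mathbf z\|_\infty\le1/n,\ \ \|\mathbf z\|\le1/\sqrt n\}.$$

**Lemma 2.3.** *Let $X(\xi)\in\mathbb R^d$ have mean $\mu$ and satisfy $\mathbb E\|X-\mu\|^2\le s^2$. Given $s$, $n$, and $\delta\in(0,1/2)$, there is a quantum algorithm that makes at most $n\,\mathrm{polylog}(2n/\delta)$ queries to $X$ and, with probability at least $1-\delta$, returns a point of $\mu+s\mathcal B_n$.*

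The proof is in Appendix C.1. We call the output an *estimate of level $n$*. By Lemma A.1, its error in $\|\cdot\|_\star$ is at most $s\varphi(n)/n$.

### 2.3 Quantum Algorithm with Bounded Variance

The following algorithm has one parameter $M$, a power of two. It makes no reference to the norm $\|\cdot\|_\star$.

> **Algorithm 1.** Start with $\mathbf x=\mathbf 0$ and $n=1$, and repeat the following steps.
>
> 1. Compute an estimate $\hat{\mathbf g}$ of level $n$ for $\mathbf g(\mathbf x,\cdot)$, with $s=\sigma$.
> 2. Let $\mathbf p$ be the point of least Euclidean norm in $\hat{\mathbf g}+\sigma\mathcal B_n$.
> 3. If $\|\mathbf p\|^2\ge n\sigma^2/M^2$, set $\mathbf x\leftarrow\mathbf x-\mathbf p/L$ and $n\leftarrow1$. Otherwise, double $n$ if $n<M$, and return $\mathbf x$ if $n=M$.

Write $|\mathbf z|_{(k)}$ for the $k$-th largest absolute entry of $\mathbf z$.

**Proposition 2.4.** *Let $B=4\Delta LM^2/\sigma^2+2M$. Algorithm 1 can be run with at most $B\,\mathrm{polylog}(2B)$ queries so that, with probability at least $2/3$, its output satisfies*
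$$\|\nabla f(\mathbf x)\|\le\frac{3\sigma}{\sqrt M},\qquad |\nabla f(\mathbf x)|_{(k)}\le\frac{5\sigma}{(M^2k)^{1/3}}\quad\text{for all }k\le M.\tag{5}$$

*Proof.* Give each estimate failure probability $1/(3B)$, and abort if the sum of the levels used would exceed $B$. This enforces the query bound. With probability at least $2/3$ all estimates are correct, and we assume this from now on.

The convex set in step 2 contains $\nabla f(\mathbf x)$, so $\langle\nabla f(\mathbf x),\mathbf p\rangle\ge\|\mathbf p\|^2$. A move made at level $n$ therefore decreases $f$ by at least
$$\frac{\|\mathbf p\|^2}{2L}\ge\frac{n\sigma^2}{2LM^2}.$$
The levels tried since the previous move sum to less than $2n$. Hence all moves together account for a total level of at most $4\Delta LM^2/\sigma^2$. The levels tried after the last move sum to less than $2M$, so the algorithm does not abort.

Let $\mathbf z$ be the gradient at the output. For every power of two $n\le M$, the test in step 3 failed at this point. So there is $\mathbf p_n$ with
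$$\|\mathbf p_n\|<\sigma\sqrt n/M,\qquad \mathbf z-\mathbf p_n\in2\sigma\mathcal B_n.$$
Taking $n=M$ gives the first bound in (5). For every such $n$, we also have
$$|\mathbf z|_{(k)}\le\frac{\|\mathbf p_n\|}{\sqrt k}+\|\mathbf z-\mathbf p_n\|_\infty\le\sigma\sqrt{\frac n{M^2k}}+\frac{2\sigma}n.$$
Put $a=(M^2k)^{1/3}\in[1,M]$, and choose the power of two $n\in(a/2,a]$. The right side is then at most $5\sigma/a$. ∎

Choosing $M$ according to the norm gives our first upper bound. The calculation is in Appendix C.2.

**Theorem 2.5** (Formal version of the upper bound in Theorem 1.1). *For every quadratic symmetric norm and $1\le S\le A$,*
$$\mathcal Q^{\rm bv}=\tilde O\big(AS\,\Phi(K)\big).$$

### 2.4 Quantum Algorithm with the Mean-Squared Smoothness Assumption

Under Assumption 1.2, the difference of the stochastic gradients at two nearby points has small variance. We write each gradient as a sum of logarithmically many such differences. Put $J=\lfloor\log_2S\rfloor$ and $\eta=\epsilon/(4(J+1))$. All estimates below have error at most $\eta$ in $\|\cdot\|_\star$.

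> **Algorithm 2.** Start with $\mathbf x_0=\mathbf 0$. For $t=0,1,\dots,\lfloor8A\rfloor$:
>
> 1. If $2^J$ divides $t$, let $\hat{\mathbf g}_t$ be an estimate of the mean of $\mathbf g(\mathbf x_t,\cdot)$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Let $\hat{\mathbf g}_t$ be $\hat{\mathbf g}_{t-2^j}$ plus an estimate of the mean of $\mathbf g(\mathbf x_t,\cdot)-\mathbf g(\mathbf x_{t-2^j},\cdot)$.
> 3. If $\|\hat{\mathbf g}_t\|_\star\le3\epsilon/4$, return $\mathbf x_t$.
> 4. Choose $\mathbf w_t$ of dual norm one with $\langle\mathbf w_t,\hat{\mathbf g}_t\rangle=\|\hat{\mathbf g}_t\|_\star$, and set $\mathbf x_{t+1}=\mathbf x_t-\epsilon\mathbf w_t/(2L)$.

**Theorem 2.6** (Formal version of the upper bound in Theorem 1.3). *For every quadratic symmetric norm and $1\le S\le A$,*
$$\mathcal Q^{\rm mss}=\tilde O\big(A\,\varphi(K)\big).$$

The proof is in Appendix C.3.

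## 3 Quantum and Classical Lower Bounds

One family of instances gives all four lower bounds.

### 3.1 Construction of the Hard Instance

The parameters are integers $T,m\ge1$ and $k\ge h\ge1$, and reals $0<\kappa\le1\le\ell$. A point is
$$\mathbf z=(\mathbf x_1,\mathbf y_1,\dots,\mathbf x_T,\mathbf y_T),\qquad \mathbf x_t\in\mathbb R^k,\quad\mathbf y_t\in\mathbb R^h.$$
The hidden data of stage $t$ are two unit vectors $\mathbf u_t\in\{\pm k^{-1/2}\}^k$ and $\mathbf v_t\in\{\pm h^{-1/2}\}^h$, together with positions $c_{t,1},\dots,c_{t,k}\in[m]$. All hidden data are independent and uniform.

Fix a nondecreasing $C^\infty$ function $\psi$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$. Define
$$r_a(\mathbf x)=\sqrt{a^2+\|\mathbf x\|^2},\qquad \rho(\mathbf x)=\frac{\ell\,\mathbf x}{r_\ell(\mathbf x)},\qquad \omega(s)=4\int_0^s\psi(\tau/\kappa)\,\psi(7-\tau/\ell)\,d\tau.$$
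The ramp $\omega$ is nondecreasing, vanishes on $(-\infty,0]$, has slope $4$ on $[\kappa,6\ell]$, and is at most $28\ell$.

Progress in the two blocks of stage $t$ is measured by
$$a_t=\langle\mathbf u_t,\mathbf x_t\rangle-\tfrac12r_1(\mathbf x_t),\qquad b_t=\langle\mathbf v_t,\mathbf y_t\rangle-\tfrac12r_\kappa(\mathbf y_t).$$
These control the gates $\alpha_t=\psi(4a_t)$ and $\beta_t=\psi(b_t/\ell-2)$, and we set $\beta_0=1$. The objective is
$$f(\mathbf z)=\sum_{t=1}^T\Big[\tfrac12\|\mathbf x_t\|^2+\kappa r_\kappa(\mathbf y_t)-\beta_{t-1}\big(1+\langle\mathbf u_t,\rho(\mathbf x_t)\rangle\big)-\kappa\,\omega(b_t+3\kappa\alpha_t)\Big].\tag{6}$$
Intuitively, once $\beta_{t-1}$ opens, $\mathbf x_t$ is pulled towards $\mathbf u_t$. This opens $\alpha_t$. Then $\mathbf y_t$ slides a distance of order $\ell$ along $\mathbf v_t$, at a slope of order $\kappa$, and opens $\beta_t$.

The seed $\xi=(j,c)$ is uniform in $[k]\times[m]$. Put
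$$\hat{\mathbf u}_t(j,c)=km\,\mathbb 1\{c=c_{t,j}\}\,u_{t,j}\,\mathbf e_j.$$
Then $\mathbb E_\xi\hat{\mathbf u}_t=\mathbf u_t$ and $\mathbb E_\xi\|\hat{\mathbf u}_t\|^2=km$. The stochastic gradient is $\mathbf g=\nabla_{\mathbf z}F$, where
$$F(\mathbf z,\xi)=f(\mathbf z)-\sum_{t=1}^T\beta_{t-1}\Theta_t\,\big\langle\hat{\mathbf u}_t(\xi)-\mathbf u_t,\ \rho(\mathbf x_t)\big\rangle,\qquad \Theta_t=\psi\Big(1-\sum_{i\ge t}\psi(b_i/\ell-1)\Big).\tag{7}$$
It is unbiased because $\mathbb E_\xi F=f$. The next two lemmas are proved in Appendix B.

**Lemma 3.1** (Regularity). *There is an absolute constant $C_0\ge1$ such that, for all hidden data and all $\mathbf z$:*

1. *$f(\mathbf 0)-\inf f\le30T(1+\kappa\ell)$ and $\|\nabla^2f(\mathbf z)\|\le C_0$.*
2. *$\mathbb E_\xi\|\nabla F(\mathbf z,\xi)-\nabla f(\mathbf z)\|^2\le C_0^2km$.*
3. *If $\ell^2\ge km$, then $\mathbf g$ satisfies Assumption 1.2 with constant $C_0$.*

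**Lemma 3.2** (Stationary points complete the chain). *There is an absolute constant $\ell_0\ge1$ with the following property. Suppose that $\ell\ge\ell_0$ and that, for all $t$,*
$$\|\nabla_{\mathbf x_t}f(\mathbf z)\|\le1/100,\qquad \|\nabla_{\mathbf y_t}f(\mathbf z)\|\le\kappa/100.$$
*Then $\langle\mathbf u_T,\mathbf x_T\rangle>\|\mathbf x_T\|/2$.*

### 3.2 Query Complexity of the Hard Instance

Let $W_t$ be the set of points $\mathbf z$ such that, for some $i\ge t$,
$$\langle\mathbf u_i,\mathbf x_i\rangle>\|\mathbf x_i\|/2\quad\text{or}\quad\langle\mathbf v_i,\mathbf y_i\rangle>\|\mathbf y_i\|/2.$$
Let $F_t$ be obtained from (6) and (7) by replacing $a_i$ and $b_i$ with the constant $0$ for all $i\ge t$.

A quantum algorithm that saw even the exact scalar $\langle\mathbf u_t,\mathbf x_t\rangle$ could recover $\mathbf u_t$ by the method of Jordan (2005). The next lemma rules out any such leak.

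**Lemma 3.3.** *If $\mathbf z\notin W_t$, then $F(\cdot,\xi)=F_t(\cdot,\xi)$ in a neighborhood of $\mathbf z$. Moreover, $F_t(\cdot,\xi)$ is determined by $\xi$, by $\hat{\mathbf u}_t(\xi)$, and by the hidden data of the stages before $t$.*

*Proof.* Near $\mathbf z$ we have $a_i,b_i<0$ for all $i\ge t$. Whenever $a_i,b_i\le0$, the four quantities $\alpha_i$, $\beta_i$, $\omega(b_i+3\kappa\alpha_i)$, and $\psi(b_i/\ell-1)$ vanish. This proves the first claim. It also shows that $F_t$ involves neither $\mathbf v_t$ nor any later stage. Finally, $\Theta_t=1$ in $F_t$, so the two remaining occurrences of $\mathbf u_t$ cancel. ∎

The following bound for a single stage is proved in Appendix B.3. We omit the index $t$.

**Lemma 3.4.** *Suppose an algorithm outputs $\mathbf x\in\mathbb R^k$ after at most $k\sqrt m/256$ quantum queries, or at most $km/256$ classical queries, to $\xi\mapsto\hat{\mathbf u}(\xi)$. Then*
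$$\Pr\big[\langle\mathbf u,\mathbf x\rangle>\|\mathbf x\|/2\big]\le e^{-k/32}.$$

**Proposition 3.5.** *Let $h\ge\max\{512,\,100\ln(5Tkm)\}$. Put $n=\lfloor k\sqrt m/512\rfloor$ for quantum algorithms and $n=\lfloor km/512\rfloor$ for classical algorithms. An algorithm making $Tn$ queries to $\nabla F$ outputs a point of $W_T$ with probability less than $1/3$, on average over the hidden data.*

*Proof.* Define an ideal run in which query $i$ is answered using $F_{t(i)}$, where $t(i)=\lceil i/n\rceil$. Let $|\phi_i\rangle$ be its state just before query $i$. Let $|\phi_{Tn+1}\rangle$ be its final state, with the output in the query register, and set $t(Tn+1)=T$. Let $\Pi_t$ project the query register onto $W_t$.

Fix $i$, write $t=t(i)$, and condition on the stages before $t$. By Lemma 3.3, a query to $\nabla F_t$ can be simulated by computing and uncomputing $\hat{\mathbf u}_t(\xi)$. So $|\phi_i\rangle$ can be prepared with at most $2n$ queries to $\hat{\mathbf u}_t$, and it does not depend on $\mathbf v_t$ or on later stages. Lemmas 3.4 and A.4 give
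$$\mathbb E\|\Pi_t|\phi_i\rangle\|^2\le e^{-k/32}+2Te^{-h/8}\le\delta:=3Te^{-h/32}.$$

The oracles for $F$ and $F_t$ agree outside $W_t$. Replacing them one query at a time shows that the final state $|\phi\rangle$ of the real run satisfies
$$\big\||\phi\rangle-|\phi_{Tn+1}\rangle\big\|\le2\sum_{i=1}^{Tn}\big\|\Pi_{t(i)}|\phi_i\rangle\big\|.$$
By Minkowski's inequality,
$$\mathbb E\|\Pi_T|\phi\rangle\|^2\le(2Tn+1)^2\delta\le27(Tkm)^3e^{-h/32}\le\frac{27}{125}<\frac13.$$

For a classical algorithm, the real and ideal runs coincide until an ideal query lies in $W_{t(i)}$. Each such event has probability at most $\delta$, as does the event that the ideal output lies in $W_T$. A union bound gives $(Tn+1)\delta<1/3$. ∎

### 3.3 Lower Bounds with and without Mean-Squared Smoothness

Rescaling the instance and choosing its parameters gives the following theorem, proved in Appendix D.

**Theorem 3.6** (Formal version of the lower bounds in Theorems 1.1 and 1.3). *There are absolute constants $c,C>0$ such that the following holds for every quadratic symmetric norm. If $A\ge2$ and*
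$$C\log A\le S\le\frac A{C\log A},\tag{8}$$
*then*
$$\mathcal Q^{\rm bv}\ge\frac{c\,AS\,\Phi(K)}{\log A},\qquad \mathcal Q^{\rm mss}\ge\frac{c\,A\,\varphi(K)}{\sqrt{\log A}},\qquad \mathcal R^{\rm bv}\ge\frac{c\,AS^2}{\log^2A},\qquad \mathcal R^{\rm mss}\ge\frac{c\,AS}{\log^{3/2}A}.$$
*The bounds remain true when the required success probability is $1/3$. The logarithm in the first bound can be omitted for $\ell_q$ with $2\le q\le3$, and all four can be omitted for $\ell_2$.*

For fixed $\Delta,L,\sigma>0$, condition (8) holds for all sufficiently small $\epsilon$. Theorems 2.5, 2.6, and 3.6, together with (3) and (4), therefore prove Theorems 1.1 and 1.3.

**Remark 3.7.** The hard objectives are finite averages of smooth losses, and Lemma 3.3 gives equality on a neighborhood. The lower bounds thus also hold if a query returns the value and higher derivatives of the selected loss.

## A Auxiliary Lemmas

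**Lemma A.1.** *Every quadratic symmetric norm has the following properties.*

1. *$\|\mathbf z\|_\star\le\|\mathbf z\|$.*
2. *If $\|\mathbf z\|_\infty\le a$ and $\|\mathbf z\|\le a\sqrt k$, then $\|\mathbf z\|_\star\le a\varphi(k)$.*
3. *If $\mathbf z'$ is the restriction of $\mathbf z$ to $k$ coordinates, then $\|\mathbf z\|_\star\ge\gamma(k)\|\mathbf z'\|$.*
4. *$\varphi$ is nondecreasing, $\gamma$ is nonincreasing, and $1\le\varphi(k)\le\sqrt k$.*
5. *The inequality $k\le s\varphi(k)$ holds exactly when $k\le K(s)$. For $s,\Lambda\ge1$,*
$$\lfloor s\rfloor\le K(s)\le s^2,\qquad \tfrac12s\,\varphi(K(s))\le K(s),\qquad K(\Lambda s)\le4\Lambda^2K(s).$$

*Proof.* Item 1 is the triangle inequality for $\nu$. A sign-invariant norm is monotone in the absolute values of the entries, so $\varphi$ is nondecreasing.

For item 2, the vector $(z_i^2/a^2)_i$ lies in the polytope $\{\mathbf w\in[0,1]^d:\sum_iw_i\le k\}$. Its vertices are zero-one vectors with at most $k$ ones, and $\nu$ is convex.

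For item 3, use monotonicity and then average $(z_i'^2)_i$ over the cyclic shifts of the $k$ coordinates. Applying item 3 to $\mathbf e_1+\dots+\mathbf e_j$ with $j\le k$ gives $\gamma(j)\ge\gamma(k)$, which completes item 4.

The function $k/\varphi(k)=\sqrt k/\gamma(k)$ is increasing and lies between $\sqrt k$ and $k$. This gives the characterization of $K(s)$ and its first two bounds. With $k=K(s)$, maximality gives
$$s<\frac{k+1}{\varphi(k+1)}\le\frac{2k}{\varphi(k)}.$$
With $k'=K(\Lambda s)\ge k$, we then have $\Lambda s\ge\sqrt{k'}/\gamma(k)\ge\sqrt{k'/k}\cdot s/2$. ∎

**Lemma A.2** (Cornelissen et al., 2022, Theorem 3.4). *Let $Y_1,\dots,Y_N\in\mathbb R^D$ have average $\bar Y$ and satisfy $\frac1N\sum_i\|Y_i-\bar Y\|^2\le s^2$. For $n\ge1$, a quantum algorithm making $n\,\mathrm{polylog}(2nD)$ queries to $i\mapsto Y_i$ estimates $\bar Y$ within $s/n$ in the maximum norm, with probability at least $0.99$.*

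**Lemma A.3** (Boyer et al., 1998). *If an unknown fraction $p>0$ of a finite set is marked, a quantum algorithm finds a uniformly random marked element with $O(p^{-1/2})$ expected queries.*

**Lemma A.4** (Hoeffding's inequality). *For fixed $\mathbf x$ and uniform $\mathbf u\in\{\pm k^{-1/2}\}^k$, we have $\Pr[\langle\mathbf u,\mathbf x\rangle>\|\mathbf x\|/2]\le e^{-k/8}$.*

**Lemma A.5** (Bonami, 1970). *Let $\mathsf N$ act on real functions on $\{\pm1\}^k$ by multiplying each Fourier coefficient of degree $j$ by $2^{-j}$. Then $\|\mathsf N\phi\|_{L^4}\le\|\phi\|_{L^2}$ under the uniform measure.*

## B Analytic and Probabilistic Facts about the Hard Instance

### B.1 Proof of Lemma 3.1

We first record derivative bounds. The function $r_a(\mathbf x)$ is the Euclidean norm of $(a,\mathbf x)$. In operator norm it therefore satisfies $\|\nabla r_a\|\le1$, $\|\nabla^2r_a\|\le1/r_a$, and $\|\nabla^3r_a\|\le C/r_a^2$. Since $\rho(\mathbf x)=\ell(\nabla r_1)(\mathbf x/\ell)$, the function $\phi_{\mathbf w}=\langle\mathbf w,\rho(\cdot)\rangle$ satisfies
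$$|\phi_{\mathbf w}|\le\ell\|\mathbf w\|,\qquad\|\nabla\phi_{\mathbf w}\|\le\|\mathbf w\|,\qquad\|\nabla^2\phi_{\mathbf w}\|\le C\|\mathbf w\|/\ell,\qquad\nabla\phi_{\mathbf w}(\mathbf 0)=\mathbf w.\tag{9}$$

Call a $[0,1]$-valued function $\chi$ *slow* if $\|\nabla\chi\|\le C/\ell$ and $\|\nabla^2\chi\|\le C/\ell^2$. For such a function, the product rule gives
$$\|\nabla(\chi\phi_{\mathbf w})\|\le C\|\mathbf w\|,\qquad\|\nabla^2(\chi\phi_{\mathbf w})\|\le C\|\mathbf w\|/\ell.\tag{10}$$

The functions $\beta_t$ and $\psi(b_t/\ell-1)$ are slow. Indeed, their derivatives vanish unless $b_t>\ell$. In that case $\|\mathbf y_t\|>\ell$, so $\|\nabla^2b_t\|\le1/\ell$, while $\|\nabla b_t\|\le3/2$ always holds.

The function $\Theta_t$ is also slow, uniformly in $T$. To see this, put $E=\sum_{i\ge t}\psi(b_i/\ell-1)$. Derivatives of $\Theta_t$ vanish where $E\ge1$. The summands of $E$ depend on disjoint blocks, so $\|\nabla^2E\|\le C/\ell^2$. Taylor's theorem and $\psi\ge0$ give $(\psi')^2\le2\|\psi''\|_\infty\psi$. Hence $\|\nabla E\|^2\le CE/\ell^2\le C/\ell^2$ where $E<1$. It follows that $\Theta_t$ and $\beta_{t-1}\Theta_t$ are slow.

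*Item 1.* Each summand of (6) is at most $\kappa^2$ at the origin. Everywhere, it is at least
$$\tfrac12\|\mathbf x_t\|^2+\kappa^2-1-\|\mathbf x_t\|-28\kappa\ell\ \ge\ \kappa^2-\tfrac32-28\kappa\ell.$$
This bounds the gap.

The first three terms of each summand have bounded Hessians by the estimates above. For the fourth, put $Z=b_t+3\kappa\alpha_t$. We have $\|\nabla Z\|\le C$, $\|\nabla^2Z\|\le C/\kappa$, $|\omega'|\le4$, and $|\omega''|\le C/\kappa$. Thus $\|\nabla^2(\kappa\omega(Z))\|\le C$. Every block occurs in at most two summands, so $\|\nabla^2f\|\le C$.

*Items 2 and 3.* Suppose $t<t'$ and $\beta_{t'-1}>0$. Then $b_{t'-1}>2\ell$, which forces $\Theta_t=0$. So at most one product $\beta_{t-1}\Theta_t$ is nonzero at any point. The other products vanish there with all their derivatives, because $\psi$ is flat on its zero set.

Applying (10) with $\mathbf w=\hat{\mathbf u}_t(\xi)-\mathbf u_t$ now gives
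$$\mathbb E_\xi\|\nabla F-\nabla f\|^2\le Ckm,\qquad \mathbb E_\xi\|\nabla^2F\|^2\le C(1+km/\ell^2).$$
The first inequality is item 2. Item 3 follows from the second by integrating along a segment and applying Jensen's inequality. ∎

### B.2 Proof of Lemma 3.2

*Wide blocks.* Differentiating (6) gives
$$\nabla_{\mathbf x_t}f=\mathbf x_t-\beta_{t-1}\nabla\phi_{\mathbf u_t}(\mathbf x_t)-\lambda_t\Big(\mathbf u_t-\frac{\mathbf x_t}{2r_1(\mathbf x_t)}\Big),$$
where
$$\lambda_t=12\kappa^2\,\omega'(b_t+3\kappa\alpha_t)\,\psi'(4a_t)\in[0,C].$$
The hypothesis therefore bounds $\|\mathbf x_t\|$ by an absolute constant independent of $\ell$. By (9), for large enough $\ell_0$ we have $\|\nabla\phi_{\mathbf u_t}(\mathbf x_t)-\mathbf u_t\|\le1/100$. Rearranging gives
$$\|\mathbf x_t-\theta_t\mathbf u_t\|\le\frac1{50},\qquad\text{where}\quad\theta_t=\frac{\beta_{t-1}+\lambda_t}{1+\lambda_t/(2r_1(\mathbf x_t))}\ge\beta_{t-1}.$$
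In particular, $\langle\mathbf u_t,\mathbf x_t\rangle\ge-1/50$, and so
$$1+\langle\mathbf u_t,\rho(\mathbf x_t)\rangle\ge0\qquad\text{for every }t.\tag{11}$$
The function $a_t$ is $\frac32$-Lipschitz, and $\theta-\frac12\sqrt{1+\theta^2}$ is increasing in $\theta$. Therefore
$$\beta_{t-1}=1\quad\Longrightarrow\quad a_t\ge1-\frac{\sqrt2}2-\frac3{100}>\frac14\quad\Longrightarrow\quad\alpha_t=1.\tag{12}$$

*Narrow blocks.* Suppose $\alpha_t=1$, and write $r=r_\kappa(\mathbf y_t)$. Then
$$\nabla_{\mathbf y_t}f=\frac{\kappa\mathbf y_t}r-\lambda_t'\Big(\mathbf v_t-\frac{\mathbf y_t}{2r}\Big),$$
where
$$\lambda_t'=\kappa\,\omega'(b_t+3\kappa)+\frac{\psi'(b_t/\ell-2)}\ell\big(1+\langle\mathbf u_{t+1},\rho(\mathbf x_{t+1})\rangle\big).$$
The second term is absent for $t=T$, and is otherwise nonnegative by (11). We exclude two ranges of $b_t$.

- If $-2\kappa\le b_t\le3\ell$, then $b_t+3\kappa\in[\kappa,6\ell]$, so $\lambda_t'\ge4\kappa$. Hence $-\langle\nabla_{\mathbf y_t}f,\mathbf v_t\rangle\ge\lambda_t'/2-\kappa\ge\kappa$.
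- If $b_t<-2\kappa$, then the bound $b_t\ge-\frac32\|\mathbf y_t\|-\frac\kappa2$ gives $\|\mathbf y_t\|>\kappa$. Also $\langle\mathbf v_t-\mathbf y_t/(2r),\mathbf y_t\rangle=b_t+\kappa^2/(2r)<0$. Taking the inner product of the gradient with $\mathbf y_t/\|\mathbf y_t\|$ shows that $\|\nabla_{\mathbf y_t}f\|\ge\kappa\|\mathbf y_t\|/r\ge\kappa/\sqrt2$.

Both cases contradict the hypothesis. So $b_t>3\ell$ and $\beta_t=1$.

Starting from $\beta_0=1$ and alternating this conclusion with (12), we obtain $a_T>1/4$. This implies $\langle\mathbf u_T,\mathbf x_T\rangle>\|\mathbf x_T\|/2$. ∎

### B.3 Proof of Lemma 3.4

Let $n$ be the number of queries.

*Quantum algorithms.* Purify the input. For each $j\in[k]$, a register $\mathbb C^2\otimes\mathbb C^m$ holds the sign of $u_j$ and the position $c_j$, initially in uniform superposition. Let $P_j$ project this register onto its initial state, and put
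$$D_j=2I-P_j,\qquad D=\bigotimes_{j=1}^kD_j.$$
The initial joint state satisfies $\|D|\Psi_0\rangle\|=1$. The algorithm's own unitaries commute with $D$.

A query $O$ is block diagonal with respect to the seed $(j,c)$. Within that block it commutes with $D_i$ for $i\ne j$. Let $E$ project onto $c_j=c$. Then $O-I=E(O-I)=(O-I)E$ and $\|EP_j\|=m^{-1/2}$. Consequently $\|[P_j,O]\|\le4/\sqrt m$, and
$$\|DOD^{-1}\|=\big\|O-[P_j,O]D_j^{-1}\big\|\le1+4/\sqrt m.$$
This holds in every block. The final state thus satisfies
$$\|D|\Psi_n\rangle\|\le e^{4n/\sqrt m}\le e^{k/64}.\tag{13}$$

Let $P_j'$ project only the $j$-th sign qubit onto its uniform state. The operator $\mathsf N=\bigotimes_j(I+P_j')/2$ acts on the signs as in Lemma A.5. We have $D_j^{-1}=(I+P_j)/2$, and the projectors $P_j\le P_j'$ commute. Hence $\|\mathsf N^{-1}D^{-1}\|\le1$.

For a fixed output $\mathbf x$, let $\Gamma_{\mathbf x}$ be multiplication by the indicator of $\langle\mathbf u,\mathbf x\rangle>\|\mathbf x\|/2$. Hölder's inequality and Lemmas A.4 and A.5 give
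$$\|\Gamma_{\mathbf x}\mathsf N\phi\|_{L^2}\le(e^{-k/8})^{1/4}\|\mathsf N\phi\|_{L^4}\le e^{-k/32}\|\phi\|_{L^2}.$$
The operator norm of a real matrix is unchanged by complexification and by tensoring with an identity. So the success projector $\Gamma=\sum_{\mathbf x}|\mathbf x\rangle\langle\mathbf x|\otimes\Gamma_{\mathbf x}$ satisfies $\|\Gamma\mathsf N\|\le e^{-k/32}$. With (13),
$$\|\Gamma|\Psi_n\rangle\|\le\|\Gamma\mathsf N\|\cdot\|\mathsf N^{-1}D^{-1}\|\cdot\|D|\Psi_n\rangle\|\le e^{-k/64}.$$
Squaring proves the claim.

*Classical algorithms.* Fix the algorithm's randomness. Declare $j$ *exposed* as soon as $(j,c_j)$ is queried, or at least $m/2$ queries with first entry $j$ have been made. At that moment, add $u_j$ and $c_j$ to the transcript.

The second rule exposes at most $2n/m$ indices. A query to an unexposed index hits its position with conditional probability at most $2/m$. The final number $U$ of exposed indices therefore satisfies
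$$\mathbb E\,2^U\le2^{2n/m}(1+2/m)^n\le e^{4n/m}\le e^{k/64}.$$
Given the transcript, the output is fixed and $\mathbf u$ is uniform on a subcube of codimension $U$. By Lemma A.4, the conditional success probability is at most $2^Ue^{-k/8}$. Its expectation is at most $e^{-k/32}$. ∎

## C Proof of the Quantum Upper Bounds

### C.1 Proof of Lemma 2.3

Rescale so that $s=1$. We first give a procedure whose error lies in $28\mathcal B_n$ with probability at least $0.9$. Each step assumes that the earlier steps succeeded.

*Step 1: centering and subsampling.* Let $\mu_0$ be the average of $n$ independent samples, and put $\zeta=\mu-\mu_0$. By Markov's inequality, $\|\zeta\|\le10/\sqrt n$ with probability at least $0.99$.

Draw $N=n^2$ further seeds $\xi_1,\dots,\xi_N$ without querying them, and define $Z_i=X(\xi_i)-\mu_0$. Then $\mathbb E\|Z_i\|^2\le101$. With probability at least $0.98$,
$$\Big\|\frac1N\sum_iZ_i-\zeta\Big\|\le\frac{10}n,\qquad \frac1N\sum_i\|Z_i\|^2\le V:=10100.$$

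*Step 2: reducing the dimension.* Obtain $Z_i'$ from $Z_i$ by setting all entries of absolute value at most $1/n$ to zero. The average $\bar Z'$ satisfies $\|\bar Z'-\zeta\|_\infty\le11/n$. The union $I$ of the supports of the $Z_i'$ has size at most $n^2\sum_i\|Z_i\|^2\le Vn^4$.

Choose a uniformly random map $\pi\colon[d]\to[D]$ with $D=50V^2n^8$. It is injective on $I$ with probability at least $0.99$. Define $Y_i\in\mathbb R^D$ by
$$(Y_i)_a=\sum_{j:\,\pi(j)=a}(Z_i')_j.$$
Thus $Y_i$ is $Z_i'$ with its coordinates renamed. One query to $i\mapsto Y_i$ costs two queries to $X$. By Lemma A.2, $n\,\mathrm{polylog}(2n)$ queries give $\hat Y$ with $\|\hat Y-\bar Y\|_\infty\le1/n$, with probability at least $0.99$.

*Step 3: recovering the names.* Let $R=\{a:|\hat Y_a|>2/n\}$. For each $a\in R$ we must find the index $j\in I$ with $\pi(j)=a$. Reading any $Z_i'$ with $(Y_i)_a\ne0$ reveals this index.

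Let $p_a$ be the fraction of indices $i$ with $(Y_i)_a\ne0$. For $a\in R$, Cauchy–Schwarz gives
$$n^{-2}\le\bar Y_a^2\le p_a\cdot\frac1N\sum_i(Y_i)_a^2.$$
Hence
$$\sum_{a\in R}\frac1{p_a}\le Vn^2.\tag{14}$$

Proceed in rounds. Let $R_t$ be the set of buckets still unnamed before round $t$. Mark $i$ if $(Y_i)_a\ne0$ for some $a\in R_t$, and let $P_t$ be the fraction marked. Use Lemma A.3 to find a uniformly random marked $i$, read $Z_i'$, and name all the buckets it reveals. Given the past, this costs $O(P_t^{-1/2})$ expected queries.

A bucket $a\in R_t$ is named in this round with probability $p_a/P_t$. So the potential $\sum_{a\in R_t}1/p_a$ decreases by $|R_t|/P_t$ in conditional expectation. By (14),
$$\mathbb E\sum_t\frac{|R_t|}{P_t}\le Vn^2.$$
Every round names a bucket, so the numbers $|R_t|$ are distinct elements of $[D]$. Cauchy–Schwarz and Jensen's inequality now give
$$\mathbb E\sum_tP_t^{-1/2}\le\mathbb E\Big[\Big(\sum_t\frac{|R_t|}{P_t}\Big)^{1/2}\Big(\sum_t\frac1{|R_t|}\Big)^{1/2}\Big]\le n\sqrt{V(1+\ln D)}.$$
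Stop this step after $100$ times the resulting bound on its expected cost. It finishes with probability at least $0.99$.

*Step 4: shrinking.* Set $w_j=\hat Y_{\pi(j)}$ for the recovered indices, and $w_j=0$ for all others. Then $\|\mathbf w-\bar Z'\|_\infty\le3/n$, so $\|\mathbf w-\zeta\|_\infty\le14/n$. Put
$$w_j'=\operatorname{sign}(w_j)\max\{|w_j|-14/n,\,0\}.$$
Each $w_j'$ lies between $0$ and $\zeta_j$, and
$$|w_j'-\zeta_j|\le\min\{28/n,\ |\zeta_j|\}.$$
Since $\|\zeta\|\le10/\sqrt n$, we obtain $\mu_0+\mathbf w'\in\mu+28\mathcal B_n$. The failure probabilities sum to at most $0.06$.

*Amplification.* Repeat the procedure $O(\log(1/\delta))$ times, and measure distances in the norm whose unit ball is $\mathcal B_n$. With probability at least $1-\delta$, more than half of the outputs are within $28$ of $\mu$. In that case some output is within $56$ of more than half of the outputs, and any such output is within $84$ of $\mu$. Finally, replace $n$ by $84^2n$ and use $84\,\mathcal B_{84^2n}\subseteq\mathcal B_n$. ∎

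### C.2 Proof of Theorem 2.5

Let $\mathbf z$ be a gradient satisfying (5), and sort its entries by absolute value. For each power of two $k<M$, the entries of ranks $k,\dots,2k-1$ have $\star$-norm at most $5\sigma\varphi(k)(M^2k)^{-1/3}$. The remaining entries have maximum norm at most $5\sigma/M$ and Euclidean norm at most $3\sigma/\sqrt M$. By Lemma A.1, their $\star$-norm is at most $5\sigma\varphi(M)/M$. Adding the groups gives
$$\|\mathbf z\|_\star\le5\epsilon\log_2(2M)\Big(\frac{S^3\Phi(M)}{M^2}\Big)^{1/3}.\tag{15}$$

Put $M_0=\sqrt{S^3\Phi(K)}$. The inequality $K\le S\varphi(K)$ gives $M_0\ge K$. The inequalities $\Phi(K)\le\sqrt K\le S$ give $M_0\le S^2$.

Write $M=\Lambda M_0$ with $\Lambda\ge1$. By Lemma A.1, $S\gamma(K)\le2\sqrt K$. For $K<k\le M$ we therefore have
$$\frac{S^3\varphi(k)^3}k=S^3\gamma(k)^3\sqrt k\le8K^{3/2}\sqrt M\le8\Lambda^{-3/2}M^2.$$
For $k\le K$, the left side is at most $M_0^2=\Lambda^{-2}M^2$. Thus (15) gives
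$$\|\mathbf z\|_\star\le\frac{10\,\epsilon\log_2(2\Lambda S^2)}{\sqrt\Lambda}.$$
This is at most $\epsilon$ when $M$ is the least power of two above $CM_0\log^2(2S)$, for a sufficiently large $C$.

By Proposition 2.4, the number of queries is
$$\tilde O\big(AM_0^2/S^2+M_0\big)=\tilde O\big(AS\,\Phi(K)\big),$$
where we used $M_0\le S^2\le AS$ and $\Phi(K)\ge1$. ∎

### C.3 Proof of Theorem 2.6

Give each estimate in Algorithm 2 failure probability $1/(27A)$. There are at most $9A$ estimates, so all are correct with probability at least $2/3$. Assume this event.

*Correctness.* Each $\hat{\mathbf g}_t$ is a sum of at most $J+1$ estimates whose true means telescope to $\nabla f(\mathbf x_t)$. Hence $\|\hat{\mathbf g}_t-\nabla f(\mathbf x_t)\|_\star\le\epsilon/4$, and any returned point has $\|\nabla f\|_\star\le\epsilon$.

Because $\mathbf w_t$ has dual norm one, $\|\mathbf w_t\|^2\le\|\mathbf w_t\|_\star\le\|\mathbf w_t\|$, so $\|\mathbf w_t\|\le1$. Whenever step 4 is executed, $\langle\mathbf w_t,\nabla f(\mathbf x_t)\rangle>\epsilon/2$. That step decreases $f$ by more than
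$$\frac{\epsilon^2}{4L}-\frac{\epsilon^2}{8L}=\frac{\epsilon^2}{8L}.$$
The algorithm must therefore return at some $t\le8A$.

*Query complexity.* Say that an estimate in step 2 has *scale* $j<J$, and that one in step 1 has scale $J$. At scale $j$, the variance is at most $s_j^2$, where $s_j=2^{j+1}\epsilon$. For $j<J$ this follows from Assumption 1.2 and $\|\mathbf x_t-\mathbf x_{t-2^j}\|\le2^j\epsilon/(2L)$. For $j=J$ it follows from $\sigma\le2^{J+1}\epsilon$.

An estimate of level $n_j=K(s_j/\eta)+1$ has error at most $s_j\varphi(n_j)/n_j<\eta$. Since $s_j/\eta=8(J+1)2^j$ and $2^j\le S$, Lemma A.1 gives
$$n_j\le C(J+1)^2K(2^j)\le C(J+1)^2\,2^j\varphi(K).$$
Apart from $t=0$, scale $j$ occurs at most $8A/2^j$ times. A query to a gradient difference costs two queries to $\mathbf g$. Summing over the scales gives $\tilde O((A+S)\varphi(K))=\tilde O(A\varphi(K))$. ∎

## D Proof of the Quantum and Classical Lower Bounds

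This appendix proves Theorem 3.6.

### D.1 Scaling the Hard Instance

Put
$$H=\lceil1000\ln A\rceil,\qquad S'=\frac S{100C_0},\qquad K'=K(S').$$
For a sufficiently large constant in (8), Lemma A.1 gives $K'\ge\lfloor S'\rfloor\ge H$ and $K'\asymp K$.

Choose any integers $H\le h\le k\le K'$ and any $\ell\ge\ell_0$. Set
$$\kappa=\frac{\gamma(k)}{\gamma(h)},\qquad m=\Big\lfloor\Big(\frac{S'\varphi(k)}k\Big)^2\Big\rfloor,\qquad G=\frac{100\,\epsilon}{\gamma(k)},\qquad T=\Big\lfloor\frac{\Delta L}{30C_0G^2(1+\kappa\ell)}\Big\rfloor.$$
By Lemma A.1, $\kappa\le1$ and $m\ge1$. Consequently,
$$k\sqrt m\asymp S\varphi(k),\qquad km\asymp S^2\gamma(k)^2,\qquad T\asymp\frac{A\gamma(k)^2}{1+\kappa\ell}.\tag{16}$$
The last relation requires its right side to exceed a sufficiently large absolute constant. We check this in each application below.

Define
$$\tilde F(\mathbf z,\xi)=\frac{C_0G^2}L\,F\Big(\frac{L\mathbf z}{C_0G},\xi\Big),\qquad\tilde f=\mathbb E_\xi\tilde F.$$
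This multiplies gradients by $G$ and Hessians by $L/C_0$. By Lemma 3.1, $\tilde f\in\mathcal F_1(\Delta,L)$, and the variance of $\nabla\tilde F$ is at most $C_0^2G^2km\le\sigma^2$. If $\ell^2\ge km$, Assumption 1.2 holds as well.

Suppose $\|\nabla\tilde f\|_\star\le\epsilon$ at some point. At the corresponding unscaled point, $\|\nabla f\|_\star\le\gamma(k)/100$. Item 3 of Lemma A.1 then gives, for every $t$,
$$\|\nabla_{\mathbf x_t}f\|\le\frac1{100},\qquad\|\nabla_{\mathbf y_t}f\|\le\frac{\gamma(k)}{100\,\gamma(h)}=\frac\kappa{100}.$$
By Lemma 3.2, that point lies in $W_T$.

We have $T\le A$ and $km\le S^2\le A^2$, so $h\ge H$ meets the condition of Proposition 3.5. Thus success probability $1/3$ on every instance requires
$$\Omega(Tk\sqrt m)\ \text{ quantum queries},\qquad\text{or}\qquad\Omega(Tkm)\ \text{ classical queries}.\tag{17}$$

### D.2 Lower Bounds with Bounded Variance

Take $h=k$ and $\ell=\ell_0$, so that $\kappa=1$. Since $\gamma(k)^2\ge\varphi(k)/k\ge1/S$, condition (8) makes $A\gamma(k)^2$ sufficiently large. By (16) and (17), for every $H\le k\le K'$,
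$$\mathcal Q^{\rm bv}=\Omega\Big(AS\,\frac{\varphi(k)^3}k\Big),\qquad\mathcal R^{\rm bv}=\Omega\big(AS^2\gamma(k)^4\big).$$
For the classical bound, take $k=H$ and use $\gamma(H)\ge H^{-1/2}$.

For the quantum bound, let $k_*\le K$ attain the maximum in $\Phi(K)$.

- If $H\le k_*\le K'$, take $k=k_*$.
- If $k_*>K'$, take $k=K'$. Since $\gamma$ is nonincreasing, $\varphi(K')^3/K'\ge\Phi(K)\sqrt{K'/K}=\Omega(\Phi(K))$.
- If $k_*<H$, take $k=H$. Since $\varphi$ is nondecreasing, $\varphi(H)^3/H\ge\Phi(K)/H$.

Only the last case loses a logarithm. For $\ell_q$ with $q\le3$ we may take $k_*=K$, so that case does not occur.

### D.3 Lower Bounds with the Mean-Squared Smoothness Assumption

Take $h=H$ and $\ell=\ell_0\sqrt{km}$, so that Assumption 1.2 holds. We have
$$\kappa\ell\ge\gamma(k)\sqrt k\ge1,\qquad\kappa\ell\asymp\frac{S\gamma(k)^2}{\gamma(H)}.$$
The right side of the last relation in (16) is therefore of order $A\gamma(H)/S\ge A/(S\sqrt H)$, which is sufficiently large by (8). By (16) and (17), for every $H\le k\le K'$,
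$$\mathcal Q^{\rm mss}=\Omega\big(A\,\gamma(H)\,\varphi(k)\big),\qquad\mathcal R^{\rm mss}=\Omega\big(AS\,\gamma(H)\,\gamma(k)^2\big).$$
For the quantum bound, take $k=K'$ and use $\varphi(K')\ge\varphi(K)\sqrt{K'/K}=\Omega(\varphi(K))$. For the classical bound, take $k=H$. The inequality $\gamma(H)\ge H^{-1/2}$ gives the stated logarithms.

For the Euclidean norm, $\gamma\equiv1$, so none of the four bounds loses a logarithm. This completes the proof of Theorem 3.6. ∎
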